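# Optimal Acceleration of Totally Asynchronous Contraction Methods for Convex Optimization

Claude

*Autonomous unpublished manuscript*

*Abstract*— Totally asynchronous momentum methods converge because they are contractions in a maximum norm, but their proven contraction factors are no better than the factor $1-\Theta(1/\kappa)$ of gradient descent. We determine how much acceleration methods of this kind can deliver. On paths and cycles, for constrained objectives with diagonally dominant Hessians, we give an $\infty$-norm contraction with three numbers per agent and factor $\sqrt\kappa/(\sqrt\kappa+1)$. This rate is optimal, including its leading constant. On $d$-dimensional networks, for a known quadratic coupling plus private convex costs of condition number $\kappa_0$, we give a contraction with factor $1-\Omega(1/\sqrt{\kappa\kappa_0})$ and memory polylogarithmic in $\kappa$. Among oblivious update laws with any amount of memory, this rate is optimal for $d>2$, and optimal up to a logarithm for $d=2$. Neither algorithm uses time stamps, counters, or delay bounds.

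## I. INTRODUCTION

Many problems in formation control, estimation, and scientific computing ask a network of agents to minimize a convex function, with each agent responsible for one decision variable. If links can be jammed, then no bound on delays is available. This is the totally asynchronous setting of [1], [2]. Its standard tool is a contraction in a maximum norm, which converges from every initial state, under every schedule, and with no agent ever waiting.

For diagonally dominant Hessians, gradient descent is such a contraction, and it needs order $\kappa$ operation cycles to halve the error. Nesterov's method needs order $\sqrt\kappa$ synchronous iterations. This gap motivated the totally asynchronous heavy ball method of [3], the Nesterov method of Pond, Sebok, Bell, and Hale [4], and their common generalization [5]. These methods beat gradient descent in simulations. However, the factors proved in [4], [5] are at least $1-\mu/\max_i\nabla^2_{ii}f$, which is the factor for gradient descent. The convergence conditions in [6] also allow only small momentum.

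Accelerated rates are known for restricted delays [7], a shared clock [8], and a known fixed delay [9]. A synchronizer [10] can also reproduce Nesterov's method, but it labels messages and makes agents wait for their neighbors. These results do not say whether a fixed contraction can accelerate.

In this paper we answer that question, and the answer depends on the dimension of the network. Let $\kappa_0\le\kappa$ be the condition number of the agents' private costs. The optimal number of cycles per constant-factor error reduction is as follows.

| Network | Guarantee in [4], [5] | Our algorithms | Our lower bounds |
|---|---|---|---|
| Path | $\kappa$ | $\sqrt\kappa$ | $\sqrt\kappa$ |
| Dimension $2$ | $\kappa$ | $\sqrt{\kappa\kappa_0}$ | $\sqrt{\kappa\kappa_0}$, up to a logarithm |
| Dimension $d>2$ | $\kappa$ | $\sqrt{\kappa\kappa_0}$ | $\sqrt{\kappa\kappa_0}$ |

The last two lower bounds concern the oblivious laws of Definition 1. They show that, in higher dimensions, ill-conditioning due to the coupling can be accelerated, while ill-conditioning due to the private costs cannot.

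We build on several earlier ideas. Our first algorithm is a nonlinear optimized Schwarz method [11], and asynchronous versions for linear PDEs were analyzed in [12]. Directed messages are known to speed up averaging and sampling in one dimension [13], [14]. To our knowledge, no accelerated maximum-norm contraction with finite-dimensional messages was known for nonquadratic objectives. Our second algorithm uses hierarchical approximate inverses [15]. The additional point is that the residual of such an inverse also has an exact sparse implementation, whose gain cannot be increased by delays. Our main lower bound combines an adversary in the spirit of [2] with the polynomial method [16] and the range of a random walk [17].

Section II states the problems and Section III presents the algorithms. Section IV proves their rates, Section V proves the lower bounds, and Section VI concludes.

## II. PRELIMINARIES AND PROBLEM STATEMENTS

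### A. Notation

The agents are the vertices of a connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $\mathcal V=\{1,\dots,n\}$. We write $\mathcal V^i$ for the neighbors of $i$, $\operatorname{dist}$ for graph distance, and $\mathcal B(i,r)$ for a closed ball. The submatrix of $M$ with rows in $A$ and columns in $B$ is $M_{AB}$. The minimizer is $x^\star$.

### B. Totally Asynchronous Iterations

Agent $i$ holds a finite-dimensional state $z_i$, whose first entry is its estimate $x_i$. At each time $k$ in an infinite set $K^i$ it executes

$$z_i(k+1)=F_i\big(z_j(\tau^i_j(k)):j\in\mathcal V^i\cup\{i\}\big),\tag{1}$$

and otherwise $z_i$ is unchanged. Here $\tau^i_i(k)=k$, $0\le\tau^i_j(k)\le k$, and $\tau^i_j(k)\to\infty$. As in [1], messages may be delayed, lost, or reordered.

Let $k_0=0$. Let $k_{s+1}$ be the first time from which every value $z_j(\tau^i_j(k))$ is the result of a computation made at time $k_s$ or later. The number of operation cycles is $\operatorname{ops}(k)=\max\{s:k_s\le k\}$. This extends the count in [4] to reordered messages.

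A *maximum norm* is a norm $\|z\|=\max_i\|z_i\|_{(i)}$. We use the following standard fact [1].

**Lemma 1.** *If $F$ is an $\alpha$-contraction in a maximum norm with fixed point $z^\star$, then $\|z(k)-z^\star\|\le\alpha^{\operatorname{ops}(k)}\|z(0)-z^\star\|$ under every schedule.*

*Proof.* Let $e=\|z(0)-z^\star\|$. By induction on time, every value has error at most $e$. If all values read from time $k_s$ on have error at most $\alpha^se$, then all values computed from then on have error at most $\alpha^{s+1}e$. Only these are held or read from time $k_{s+1}$ on. □

### C. Problem Statements

Our model objective is

$$f(x)=\tfrac12x^TQx+\sum_{i=1}^n\phi_i(x_i),\qquad \mu\le\phi_i''\le\Lambda,\tag{2}$$

where $Q$ is a Laplacian of $\mathcal G$ with edge weights in $(0,L]$, and $0<2\mu\le\Lambda\le L$. Its Hessian is $\mu$-diagonally dominant. The designer knows $Q$, $\mu$, and $\Lambda$, but only agent $i$ knows $\phi_i$. We set

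$$\kappa=L/\mu,\qquad\kappa_0=\Lambda/\mu,\qquad\ell=\sqrt{L/\Lambda},$$

so that $\ell\kappa_0=\sqrt{\kappa\kappa_0}$. The next definition adapts the notion of an oblivious algorithm [18] to networks.

**Definition 1.** *An update law is* oblivious *if, whenever all the $\phi_i$ are quadratic,*

$$F_i(z)=A_{ii}z_i+\sum_{j\in\mathcal V^i}A_{ij}z_j+b_i,$$

*where agent $i$'s coefficients depend on the private costs only through $\phi_i$, and $A_{ii}$ has spectral radius less than one.*

The state dimensions are fixed but arbitrary. The coefficients may depend in any way on $i$, $Q$, $\mu$, $\Lambda$, and $\phi_i$. Any fixed arrangement of linear operations, local gradient steps, and local proximal steps has this affine form, including the unconstrained laws in [3]–[5]. The condition on $A_{ii}$ says that an agent with frozen inputs settles down, and it holds for every maximum-norm contraction.

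**Problem 1.** *On paths and cycles, construct an $\infty$-norm contraction that converges at Nesterov's rate.*

**Problem 2.** *On higher-dimensional networks, construct an accelerated maximum-norm contraction for (2) that uses little memory.*

**Problem 3.** *Determine whether any oblivious law needs fewer operation cycles.*

## III. TOTALLY ASYNCHRONOUS ACCELERATED METHODS

### A. Paths and Cycles

Here we can treat a class much larger than (2).

**Assumption 1.** *The graph is a path or a cycle, the constraint set is a product $\mathcal X=\prod_i\mathcal X_i$ of nonempty closed intervals, and*

$$f(x)=\sum_i\psi_i(x_i)+\sum_{(i,i+1)\in\mathcal E}f_i(x_i,x_{i+1}).$$

*Each $\psi_i:\mathbb R\to\mathbb R$ is convex. Each $f_i$ is twice continuously differentiable and known to agents $i$ and $i+1$. On $\mathcal X_i\times\mathcal X_{i+1}$ its Hessian $\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$ satisfies*

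$$|b|\le L,\qquad\min\{a,c\}\ge|b|+\mu/2.\tag{3}$$

**Remark 1.** Objective (2) takes this form after moving $\mu x_i^2/4$ from $\phi_i$ to each adjacent edge. On a path, so does every problem satisfying Assumptions 1–3 of [4], as shown in Appendix A.

**Algorithm 1.** Let $\lambda=1/\sqrt{\mu L}$. Agent $i$ holds $z_i=(x_i,u_i,v_i)$. Using its stored copies of $u_{i-1}$ and $v_{i+1}$, it performs these steps.

1. Compute the minimizer $(p,x_i,q)$ over $\mathcal X_{i-1}\times\mathcal X_i\times\mathcal X_{i+1}$ of
$$f_{i-1}(p,x_i)+\psi_i(x_i)+f_i(x_i,q)+\frac{(p-u_{i-1})^2+(q-v_{i+1})^2}{2\lambda}.$$
2. Send $u_i=x_i+\lambda\,\partial_1f_i(x_i,q)$ to agent $i+1$.
3. Send $v_i=x_i+\lambda\,\partial_2f_{i-1}(p,x_i)$ to agent $i-1$.

At the end of a path, the terms and the message for the missing edge are omitted. Step 1 is a strongly convex problem in at most three variables.

For a spring of stiffness $L$, the message is $u_i\approx x_i+\sqrt\kappa\,(x_i-q)$. Thus the method extrapolates along an edge. Nesterov's method extrapolates along time, which delays distort.

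**Lemma 2.** *Under Assumption 1, Algorithm 1 has a fixed point $z^\star$ whose estimates are $x^\star$.*

*Proof.* Set $u_i^\star=x_i^\star+\lambda\partial_1f_i(x_i^\star,x^\star_{i+1})$ and $v_i^\star=x_i^\star+\lambda\partial_2f_{i-1}(x^\star_{i-1},x_i^\star)$. At $(x^\star_{i-1},x_i^\star,x^\star_{i+1})$, the derivatives of the local objective in $p$ and $q$ vanish. Its optimality condition in $x_i$ is that of $f$. Hence this point is the local minimizer, and steps 2 and 3 return $u_i^\star$ and $v_i^\star$. □

### B. Networks of Dimension $d$

We now consider (2) on the following networks.

**Assumption 2.** *The graph has diameter $N$, and there are $d,C_0\ge1$ such that, for all $i,j\in\mathcal V$ and $1\le r\le N$,*

$$C_0^{-1}r^d\le|\mathcal B(i,r)|\le C_0r^d,\qquad\big(e^{-r^2Q/L}\big)_{ij}\le C_0r^{-d}.$$

The second condition is Nash's heat kernel bound. For example, Assumption 2 holds on cubic grids in $\mathbb Z^d$ with arbitrary edge weights within a fixed factor of $L$ [19]. When using it, we scale $f$ so that $L=1$. The constants $c,C>0$ and those in $O(\cdot)$ depend only on $d$ and $C_0$.

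Let $H=Q+\Lambda I$ and $G=H^{-1}$, which is entrywise nonnegative. The function $r_i(y)=\Lambda y-\phi_i'(y)$ is $(\Lambda-\mu)$-Lipschitz, and $Hx^\star=r(x^\star)$. Hence, for every matrix $P$,

$$x^\star=P\,r(x^\star)+Rx^\star,\qquad R:=I-PH.\tag{4}$$

We will choose $P\approx G$ so that both $P$ and $R$ have low rank on each block of a partition of $\mathcal V\times\mathcal V$.

Let $\mathcal V_0=\mathcal V$, and let $\mathcal V_m$ be a maximal subset of $\mathcal V_{m-1}$ with pairwise distances at least $2^m$. Give each point of $\mathcal V_{m-1}$ a nearest point of $\mathcal V_m$ as its parent. A *cell of level $m$* consists of the descendants in $\mathcal V_0$ of one point of $\mathcal V_m$, called its center. They lie at distance less than $2^{m+1}$ from the center. The balls of radius $2^m/3$ about the centers are disjoint, so for $t\ge1$,

$$\text{a ball of radius }t2^m\text{ meets }O(t^d)\text{ cells of level }m.\tag{5}$$

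We call the cells of the level with $\ell\le2^m<2\ell$ the *$\ell$-cells*.

Two cells of level $m$ are *separated* if their centers are at least $8\cdot2^m$ apart. Assign $(i,j)$ to the product $A\times B$ of its cells at the highest level where they are separated. If there is no such level, assign it to $\{i\}\times\{j\}$, at level $0$. Since the cells are nested, this partitions $\mathcal V\times\mathcal V$ into *blocks*. On a block of level $m$, the triangle inequality gives

$$\operatorname{dist}(i,j)<24\cdot2^m,\qquad\text{and}\qquad\operatorname{dist}(i,j)>4\cdot2^m\ \text{ if }m\ge1.\tag{6}$$

**Lemma 3.** *Let Assumption 2 hold and let $c_0=(2C_0+1)^{-1/2}$. For all $A,B\subseteq\mathcal V$,*

$$\|G_{AB}\|_2\le2\Lambda^{-1}e^{-2c_0\operatorname{dist}(A,B)/\ell}.\tag{7}$$

*Moreover, for each fixed $a>0$ there is a matrix $P$ such that*

$$|P_{ij}-G_{ij}|+|R_{ij}|\le\kappa^{-a}e^{-c_0\operatorname{dist}(i,j)/\ell}.\tag{8}$$

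*Both $P$ and $R$ have rank $O(\log^{d+1}\kappa)$ on every block, and both vanish on blocks above level $O(\log\kappa)$.*

*Proof.* See Appendix B. □

We take $a$ to be a sufficiently large constant. On each block where $P$ or $R$ is nonzero, factor

$$P_{ij}=U_i^TV_j,\qquad R_{ij}=U_i^TV_j'\qquad(i\in A,\ j\in B),$$

using vectors of dimension $O(\log^{d+1}\kappa)$. These vectors are computed once, offline, from $Q$, $\mu$, and $\Lambda$. Take a shortest-path tree rooted at the center of $A$. The paths from $B$ to the root form the block's *summation tree*, and the paths from the root to $A$ form its *broadcast tree*.

**Algorithm 2.** Agent $i$ holds $x_i$ and one vector register for each tree containing it. It updates all of them simultaneously from its stored values.

1. A summation register becomes the sum of its children's registers, plus $V_ir_i(x_i)+V_i'x_i$ if $i\in B$.
2. A broadcast register copies its parent's register. At the root it copies the summation register.
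3. The estimate $x_i$ becomes the sum, over blocks with $i\in A$, of $U_i^T$ times agent $i$'s broadcast register.

## IV. CONVERGENCE RATE

Our first theorem solves Problem 1.

**Theorem 1.** *Under Assumption 1, Algorithm 1 is an $\infty$-norm contraction with factor $\alpha=\sqrt\kappa/(\sqrt\kappa+1)$. Thus, for every initial state and every schedule,*

$$\|z(k)-z^\star\|_\infty\le\Big(\frac{\sqrt\kappa}{\sqrt\kappa+1}\Big)^{\operatorname{ops}(k)}\|z(0)-z^\star\|_\infty.$$

*Proof.* Replace $f$ by $\lambda f$, so that we may take $\lambda=1$. Then (3) reads $|b|\le\sqrt\kappa$ and $\min\{a,c\}\ge|b|+s$, with $s=1/(2\sqrt\kappa)$. Compare two executions of agent $i$'s update, and let $\Delta$ denote differences between them. Normalize the input differences so that $\max\{|\Delta u_{i-1}|,|\Delta v_{i+1}|\}\le1$.

Let $\left[\begin{smallmatrix}a&b\\b&c\end{smallmatrix}\right]$ be the average Hessian of $f_{i-1}$ on the segment between the two solutions. It satisfies the same bounds. Suppose that $\Delta p\ne0$. The optimality conditions in $p$ and monotonicity of the normal cone give

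$$(1+a')\Delta p+b\Delta x_i=\Delta u_{i-1}$$

for some $a'\ge a$. Hence

$$\Delta\partial_2f_{i-1}=\beta_-\Delta u_{i-1}+\gamma_-\Delta x_i,\qquad\beta_-=\frac b{1+a'},\quad\gamma_-=c-\frac{b^2}{1+a'}.$$

Since $a'\ge|b|$, we have $|\beta_-|\le\alpha$. Also,

$$\gamma_-\ge s+|b|(1-|\beta_-|)=s+|\beta_-|(1+a'-|b|)\ge(1+2s)|\beta_-|=|\beta_-|/\alpha.$$

If $\Delta p=0$, the same expression for $\Delta\partial_2f_{i-1}$ holds with $\beta_-=0$ and $\gamma_-=c$. For a missing edge, take $\beta_-=\gamma_-=0$. By symmetry, $\Delta\partial_1f_i=\beta_+\Delta v_{i+1}+\gamma_+\Delta x_i$. In every case,

$$|\beta_\pm|\le\alpha\min\{1,\gamma_\pm\},\tag{9}$$

and $\gamma_\pm>0$ whenever the corresponding edge exists.

If $\Delta x_i=0$, then $|\Delta u_i|\le|\beta_+|\le\alpha$. Otherwise, the optimality conditions in $x_i$ give $\Delta\partial_2f_{i-1}+\Delta\partial_1f_i+m\Delta x_i=0$ for some $m\ge0$. With $\gamma=\gamma_-+m$, we obtain

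$$\Delta x_i=-\frac{\beta_-\Delta u_{i-1}+\beta_+\Delta v_{i+1}}{\gamma+\gamma_+},\qquad
\Delta u_i=\frac{-(1+\gamma_+)\beta_-\Delta u_{i-1}+(\gamma-1)\beta_+\Delta v_{i+1}}{\gamma+\gamma_+}.$$

By (9), $|\Delta x_i|\le\alpha$. The numerator of $\Delta u_i$ has absolute value at most

$$\alpha\big[(1+\gamma_+)+(\gamma-1)\big]\ \text{ if }\gamma\ge1,\qquad\alpha\big[(1+\gamma_+)\gamma+(1-\gamma)\gamma_+\big]\ \text{ if }\gamma<1.$$

Both expressions equal $\alpha(\gamma+\gamma_+)$, so $|\Delta u_i|\le\alpha$. The bound for $\Delta v_i$ is symmetric. Lemmas 1 and 2 finish the proof. □

The next theorem solves Problem 2.

**Theorem 2.** *Consider (2) under Assumption 2. Algorithm 2 stores $O(\log^{d+2}\kappa)$ numbers per agent and evaluates $\phi_i'$ once per computation. It is a maximum-norm contraction with factor $\alpha=e^{-c/\sqrt{\kappa\kappa_0}}$, and the estimates at its fixed point are $x^\star$. From $z(0)=0$, under every schedule,*

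$$\|x(k)-x^\star\|_\infty\le C\kappa\sqrt n\;e^{-c\operatorname{ops}(k)/\sqrt{\kappa\kappa_0}}\,\|x^\star\|_\infty.$$

*Proof.* The trees of a level-$m$ block lie within distance $24\cdot2^m$ of their root. By (5) and (6), each agent belongs to $O(1)$ trees per level, so Lemma 3 gives the memory bound. Filling the registers from $x^\star$ in tree order gives a fixed point $z^\star$, by (4).

By (6), the value $x_j$ reaches $x_i$ through at most $\delta_{ij}=29(1+\operatorname{dist}(i,j))$ register updates. Set $y_{ij}=c_0(1+\operatorname{dist}(i,j))/(2\ell)$. For $\varepsilon\in(0,1]$, let $\log(1/\alpha)=\varepsilon c_0/(58\ell)$, so that

$$\alpha^{-\delta_{ij}}=e^{\varepsilon y_{ij}}\le\min\{e^{y_{ij}},\,1+\varepsilon e^{y_{ij}}\}.$$

Define

$$W_{ij}=\alpha^{-\delta_{ij}}\big((\Lambda-\mu)|P_{ij}|+|R_{ij}|\big),\qquad\widetilde G_{ij}=e^{y_{ij}}G_{ij}.$$

For $\ell$-cells $A$ and $B$, nonnegativity of $G$ and (7) give $\|\widetilde G_{AB}\|_2\le C\Lambda^{-1}e^{-c_0\operatorname{dist}(A,B)/\ell}$. By (5), the sum of these bounds over $A$, or over $B$, is $O(1/\Lambda)$. The Schur test therefore gives $\|\widetilde G\|_2\le C/\Lambda$. The right side of (8), multiplied by $e^{y_{ij}}$, has row and column sums $O(\kappa^{-a}\ell^d)$. Since $\|G\|_2\le1/\Lambda$,

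$$\|W\|_2\le1-\frac1{\kappa_0}+C\varepsilon+C\kappa^{d/2-a}\le1-\frac1{2\kappa_0}$$

for $\varepsilon=c/\kappa_0$ and a large constant $a$. Thus $w=\sum_{t\ge0}W^t\mathbf 1$ satisfies $Ww\le w$ and $1\le w_i\le2\kappa_0\sqrt n$.

We now define the norm through its unit balls. The ball for $x_i$ is $[-w_i,w_i]$. Suppose that a vector register $\rho$ is fed by the agents in $B_\rho$, and that $x_j$ reaches it through $\delta_{\rho j}$ updates. Its ball is

$$\Big\{\sum_{j\in B_\rho}\alpha^{-\delta_{\rho j}}w_j\big((\Lambda-\mu)t_jV_j+t_j'V_j'\big):|t_j|,|t_j'|\le1\Big\}.$$

We take the span of this set as the register's state space, which the updates preserve. Let $\|z\|$ be the maximum of the resulting norms over all registers.

Suppose that two states differ by at most one in this norm. Steps 1 and 2 advance each contribution by one update, so the new difference in every vector register lies in $\alpha$ times its ball. In step 3, the identities $U_i^TV_j=P_{ij}$ and $U_i^TV_j'=R_{ij}$ bound the new difference in $x_i$ by $\alpha(Ww)_i\le\alpha w_i$. This proves the contraction.

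Finally, $r(x^\star)=Hx^\star$ gives $\|z^\star\|\le C(\kappa/\kappa_0)\|x^\star\|_\infty$. The error bound follows from Lemma 1 and $w_i\le2\kappa_0\sqrt n$. □

## V. OPERATION COMPLEXITY

We now solve Problem 3. Consider guarantees for (2) of the form

$$\|x(k)-x^\star\|_\infty\le D\alpha^{\operatorname{ops}(k)}\|x^\star\|_\infty,\qquad D\ge1,\quad0<\alpha<1,\tag{10}$$

valid from $z(0)=0$ for every schedule and all admissible quadratic $\phi_i$. Both of our algorithms are oblivious and satisfy (10), with $D$ polynomial in $n$ and $\kappa$.

On paths, the classical argument based on the speed of information is enough.

**Proposition 1.** *On a path with edge weights $L$, any update law satisfying (10) has $\alpha\ge D^{-1/(n-1)}e^{-1/\sqrt\kappa}$.*

*Proof.* Use the synchronous schedule. If every $\phi_i(y)=\mu y^2/2$, then (10) forces $x(k)=0$. Now replace $\phi_n$ by $\mu(y-1)^2/2$. We still have $x_1(n-1)=0$. The new minimizer is proportional to $\cosh((i-\frac12)\vartheta)$, where $2\cosh\vartheta=2+1/\kappa$ and hence $\vartheta\le1/\sqrt\kappa$. Therefore $x_1^\star\ge e^{-(n-1)/\sqrt\kappa}\|x^\star\|_\infty$, and (10) gives the claim. □

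Thus, as $n\to\infty$, the factor in Theorem 1 is optimal up to an additive $O(1/\kappa)$.

In higher dimensions we must use asynchrony, because synchronous methods attain the rate $1/\sqrt\kappa$. The next lemma shows that a fast oblivious law expresses the minimizer as an absolutely convergent sum over short walks.

**Lemma 4.** *Let an oblivious law satisfy (10), and fix an agent $o$. There are numbers $a_\pi$, indexed by the walks $\pi$ in $\mathcal G$ starting at $o$, such that $a_\pi$ depends on the private costs only through those of agents on $\pi$, and*

$$x_o^\star=\sum_\pi a_\pi,\qquad\sum_{\pi\text{ of length }t}|a_\pi|\le2D\alpha^{t-1}\|x^\star\|_\infty\quad(t\ge0).\tag{11}$$

*Proof.* Put $M_{ij}=(I-A_{ii})^{-1}A_{ij}$ and $\beta_i=(I-A_{ii})^{-1}b_i$. If agent $i$ computes repeatedly with frozen inputs $z_j$, its state tends to

$$\Phi_i(z)=\beta_i+\sum_{j\in\mathcal V^i}M_{ij}z_j,$$

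whatever its previous state was. Let $e^Tz_o=x_o$. For $\pi=(o=i_0,\dots,i_t)$, define $a_\pi=e^TM_{i_0i_1}\cdots M_{i_{t-1}i_t}\beta_{i_t}$. Also define finite sets by the Minkowski sums

$$S_i^0=\{0,\beta_i\},\qquad S_i^{t+1}=\beta_i+\sum_{j\in\mathcal V^i}M_{ij}S_j^t.$$

We build a schedule in finite phases. In phase $0$, all agents compute repeatedly with inputs $0$. Agent $i$'s history then contains its initial state $0$ and an approximation of $\beta_i$. In phase $t+1$, agent $i$ is shown, in turn, every combination of its neighbors' approximations to points of $S_j^t$. It computes repeatedly with each combination.

For any fixed $t$, sufficiently many repetitions make agent $i$ pass arbitrarily close to every point of $S_i^t$. For $t\ge1$, every value held or read in phase $t+1$ was computed in phase $t$ or later. Hence the schedule is admissible, and $\operatorname{ops}\ge t-1$ during phase $t$. By (10),

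$$|e^Tz-x_o^\star|\le D\alpha^{t-1}\|x^\star\|_\infty\qquad(z\in S_o^t).\tag{12}$$

The width of a set under a linear functional is additive over Minkowski sums. Applying this fact $t$ times shows that $\max e^TS_o^t-\min e^TS_o^t$ equals the sum of $|a_\pi|$ over walks of length $t$. Together with (12), this proves the inequality in (11).

Finally, $S_o^t$ contains $(\Phi^{t+1}(0))_o$, whose first entry is the sum of $a_\pi$ over walks of length at most $t$. Letting $t\to\infty$ in (12) proves the identity. □

**Theorem 3.** *Let Assumption 2 hold with $d\ge2$. There are constants $C_1$ and $C$ with the following property. Suppose that an oblivious law satisfies (10). Set $h=C_1\log(D\kappa)$ and assume that $N^2\ge h\kappa$. Then*

$$\log\frac1\alpha\le\frac{Cg}{\sqrt{\kappa\kappa_0}},\qquad g=\begin{cases}1,&d>2,\\ \log(h\kappa_0),&d=2.\end{cases}$$

*Proof.* Give each $\ell$-cell $Y$ a bit $s_Y\in\{0,1\}$, and for $i\in Y$ let

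$$\phi_i(y)=\tfrac\mu2(y-1)^2+\tfrac{\Lambda-\mu}2s_Yy^2.$$

Let $X$ be the continuous-time walk from $o$ with generator $-Q$. Let $\zeta$ be an independent exponential time of rate $\mu$, and let $T_Y(u)$ be the time that $X$ spends in $Y$ before time $u$. The optimality equations are $(Q+\operatorname{diag}(\phi_i''))x^\star=\mu\mathbf 1$, so the Feynman–Kac formula gives

$$x_o^\star(s)=\mathbb E\prod_Y(1-s_Yq_Y),\qquad q_Y=1-e^{-(\Lambda-\mu)T_Y(\zeta)}.$$

This holds for every $o$, and in particular $\|x^\star\|_\infty\le1$.

Fix $\theta>0$ and put $p=e^\theta-1$. Integrate over $s$ using the signed product measure that gives each bit weight $1+p$ at $0$ and weight $-p$ at $1$. The integral of $x_o^\star$ is

$$Z=\mathbb E\prod_Y(1+pq_Y).$$

We bound $Z$ from below using the random walk and from above using the algorithm.

*Lower bound on $Z$.* Let $u_0=h/\mu\le N^2$ and $t_Y=(\Lambda-\mu)T_Y(u_0)$. The sum $\Sigma=\sum_Yt_Y$ is deterministic and at least $h\kappa_0/2$. By Assumption 2, from any starting point and for $u\le u_0$,

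$$\mathbb P(X_u\in Y)\le C\min\{1,(\ell^2/u)^{d/2}\}.$$

The Markov property and the identities $\Lambda\ell^2=1$ and $u_0/\ell^2=h\kappa_0$ then give

$$\mathbb E\sum_Yt_Y^2\le C(\Lambda-\mu)^2u_0\int_0^{u_0}\min\{1,(\ell^2/u)^{d/2}\}\,du\le Cg\Sigma.$$

By the Cauchy–Schwarz inequality, there is a constant $c_1>0$ such that

$$\mathbb E\sum_Y\frac{t_Y}{1+t_Y}\ge\frac{\Sigma^2}{\Sigma+\mathbb E\sum_Yt_Y^2}\ge\frac{c_1h\kappa_0}g.$$

The event $\zeta>u_0$ has probability $e^{-h}$ and is independent of $X$. On it, $q_Y\ge t_Y/(1+t_Y)$. Also, $1+pq\ge e^{\theta q}$ for $q\in[0,1]$. Choosing $\theta=2g/(c_1\kappa_0)$ and applying Jensen's inequality yields

$$Z\ge\exp(-h+\theta c_1h\kappa_0/g)=e^h.\tag{13}$$

*Upper bound on $Z$.* By (5), a walk of length $t$ meets at most $C_2(1+t/\ell)$ of the $\ell$-cells, for a constant $C_2$. Its term $a_\pi$ depends only on their bits. The signed measure of one bit has total mass $1$ and total variation $1+2p\le e^{2\theta}$. Thus the integral of $a_\pi$ has absolute value at most

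$$e^{2C_2\theta(1+t/\ell)}\,\mathbb E'|a_\pi|,$$

where under $\mathbb E'$ all bits are independent and equal $1$ with probability $p/(1+2p)$. Lemma 4 now gives

$$Z\le2D\sum_{t\ge0}e^{2C_2\theta(1+t/\ell)}\alpha^{t-1}.\tag{14}$$

Put $\omega=4C_2\theta/\ell$ and suppose that $\alpha\le e^{-\omega}$. Since (10) remains true when $\alpha$ increases, we may take $\alpha=e^{-\omega}$. Then (13) and (14) imply

$$e^h\le2De^{6C_2\theta}(1+2/\omega)\le CD\kappa h^C,$$

where we used $\theta\le C\log h$ and $1/\omega\le C\ell\kappa_0\le C\kappa$. Here $D\kappa=e^{h/C_1}$ and $h\ge C_1\log2$, so this inequality is false when $C_1$ is large enough. Hence $\log(1/\alpha)<\omega=O(g/\sqrt{\kappa\kappa_0})$. □

**Corollary 1.** *Let Assumption 2 hold with $d>2$, and consider prefactors $D$ bounded by a fixed, sufficiently large power of $n\kappa$. If $N^2/(\kappa\log(n\kappa))$ exceeds a sufficiently large constant, then the best factor in (10) among oblivious laws is*

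$$\alpha=\exp\big(-\Theta(1/\sqrt{\kappa\kappa_0})\big).$$

*Proof.* Combine Theorems 2 and 3. □

**Remark 2.** For bounded $\kappa_0$, this is Nesterov's rate. For $\Lambda=L$, it is the rate of gradient descent. Thus, on a large three-dimensional grid, no oblivious law improves on gradient descent by more than a constant factor over all diagonally dominant objectives. Additional momentum terms, local steps, or longer messages do not change this. On a path, Theorem 1 improves on it by a factor of order $\sqrt\kappa$.

## VI. CONCLUSION

Maximum-norm contractions can accelerate under total asynchrony. They attain Nesterov's rate on paths and cycles, and the rate $1/\sqrt{\kappa\kappa_0}$ on $d$-dimensional networks with polylogarithmic memory. The first rate is optimal on long paths, and the second is optimal among oblivious laws for $d>2$.

A logarithmic gap remains for $d=2$. Theorem 3 uses reordered messages, and it does not cover laws that act on time stamps or learn other agents' curvatures. We also leave open whether Algorithm 2 can be implemented with constant memory or without offline knowledge of the coupling.

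## APPENDIX

### A. Proof of the Claim in Remark 1

Let $f$ be twice continuously differentiable, with a tridiagonal, $\mu$-diagonally dominant Hessian on a compact box. Change the coordinates one at a time, in order, starting from a fixed point of the box. The $i$th increment of $f$ depends only on $x_{i-1}$ and $x_i$. Thus $f=\sum_if_i(x_i,x_{i+1})$, with each $f_i$ twice continuously differentiable. At an interior vertex, define

$$m_i^-(y)=\min_{p\in\mathcal X_{i-1}}\big(\partial_{22}f_{i-1}-|\partial_{12}f_{i-1}|\big)(p,y),\qquad
m_i^+(y)=\min_{q\in\mathcal X_{i+1}}\big(\partial_{11}f_i-|\partial_{12}f_i|\big)(y,q).$$

These functions are continuous, and diagonal dominance gives $m_i^-+m_i^+\ge\mu$. Move a function of $x_i$ with second derivative $(m_i^--m_i^+)/2$ from $f_{i-1}$ to $f_i$. Both margins become at least $\mu/2$. At the endpoints, the margin is already at least $\mu$. Hence (3) holds, with $L$ any bound on the off-diagonal Hessian entries. This rebalancing is done once and involves only adjacent terms. □

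### B. Proof of Lemma 3

*Decay.* We use the argument of [20]. All degrees are at most $C_0$, so the spectrum of $H$ lies in $[\Lambda,2C_0+1]$. Let $t=\operatorname{dist}(A,B)$. A scaled Chebyshev polynomial $\chi$ of degree $t$ satisfies $\chi(0)=1$ and $|\chi|\le2e^{-2c_0t/\ell}$ on this interval. The matrix $G-G\chi(H)$ is a polynomial in $H$ of degree less than $t$, so it vanishes on $A\times B$. This proves (7).

*Low rank.* We follow the strategy of [15]. Let $A\times B$ be a block of level $m\ge1$, and let $\nu\ge1$ be an integer. We claim that $G_{AB}$ is within $2^{-\nu}/\Lambda$, in spectral norm, of a matrix of rank $O(\nu^{d+1})$.

Put $r=2^{m+1}$ and $\sigma=\lfloor r/\nu\rfloor$. If $\sigma<2\sqrt{C_0}$, then $|A|=O(\nu^d)$ and the claim holds. Otherwise, define

$$\Omega_t=\{i:\operatorname{dist}(i,A)\le t\sigma\}\quad(0\le t\le\nu),\qquad\Omega=\Omega_\nu.$$

By (6), $\Omega$ is disjoint from $B$. Thus $u=Gb$ satisfies $Hu=0$ on $\Omega$ whenever $b$ is supported on $B$.

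Fix $t\in\{1,\dots,\nu\}$ and let $\eta_i=\max\{0,1-\operatorname{dist}(i,\Omega_{t-1})/\sigma\}$. With products of vectors taken entrywise,

$$(\eta u)^TH(\eta u)=(\eta^2u)^THu+\sum_{\{i,j\}\in\mathcal E}|Q_{ij}|(\eta_i-\eta_j)^2u_iu_j\le C_0\sigma^{-2}\|u_{\Omega_t}\|_2^2.$$

Let $s=\sigma/(2\sqrt{C_0})$, which lies in $[1,N]$. Suppose that $\eta u$ is orthogonal to all eigenvectors of $Q_{\Omega\Omega}$ with eigenvalue at most $s^{-2}$. Since $H\succeq Q$, it follows that

$$\|u_{\Omega_{t-1}}\|_2\le\|\eta u\|_2\le\tfrac12\|u_{\Omega_t}\|_2.$$

Killing the walk when it leaves $\Omega$ can only decrease its transition probabilities. The number of these eigenvectors is therefore at most

$$e\operatorname{tr}e^{-s^2Q_{\Omega\Omega}}\le eC_0|\Omega|s^{-d}=O(\nu^d).$$

Imposing orthogonality for all $t$ places $O(\nu^{d+1})$ linear conditions on $b$. Under these conditions, $\|G_{AB}b\|_2\le2^{-\nu}\|b\|_2/\Lambda$. Composing $G_{AB}$ with the projection onto the orthogonal complement of this subspace proves the claim.

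*Construction of $P$.* Fix a constant $a'>a$. Let $J$ be the least positive integer with $2^J\ge C\ell\log\kappa$, where $C$ is large in terms of $a'$. Set $P=G$ on blocks of level $0$, use the low-rank approximations on levels $1,\dots,J$, and set $P=0$ above level $J$. We claim that

$$|P_{ij}-G_{ij}|\le\kappa^{-a'}e^{-c_0\operatorname{dist}(i,j)/\ell}.$$

Above level $J$, this follows from (6), (7), and $1/\Lambda\le\kappa$. On the remaining blocks, the right side is at least $\kappa^{-O(1)}$ by (6), so $\nu=O(\log\kappa)$ suffices.

The matrix $H$ has bounded absolute column sums and couples only neighbors. Hence $R=(G-P)H$ obeys the same bound up to a constant. Since $\kappa\ge2$, taking $a'$ large enough gives (8).

*Rank of $R$.* Blocks of level $0$ are $1\times1$. On a block of level $m\ge1$, we have $R_{AB}=-P_{AB^+}H_{B^+B}$, where $B^+$ consists of $B$ and its neighbors. Every pair in $A\times B^+$ is at distance between $3\cdot2^m$ and $25\cdot2^m$. By (6), it belongs to a block whose level differs from $m$ by at most $2$. By (5), only $O(1)$ such blocks meet $A\times B^+$.

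Thus $P_{AB^+}$ is a sum of $O(1)$ matrices of rank $O(\log^{d+1}\kappa)$, and it is zero if $m>J+2$. The same conclusions hold for $R_{AB}$. Finally, $J=O(\log\kappa)$ because $\ell\le\sqrt\kappa$. □
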